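# Fast Approximate Tracking of Wedgelets and Polyhedral Summaries on Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show how to track near-optimal summaries whose pieces have arbitrary orientations, for an integer array on $[N]^d$ that changes by insertions and deletions. The dimension, the degree of the polynomial on each piece, and the number of inequalities defining a piece are constants. Let $M$ bound the entries and let $L=\lceil\log(NMB/\varepsilon)\rceil$. We give a linear sketch with $O(BL^8/\varepsilon^4)$ counters and $O(L^5)$ update time. In time polynomial in $B$, $L$ and $1/\varepsilon$, it yields (1) a priority list of $O(B\log(B/\varepsilon))$ polyhedral pieces that competes with the best partition into $B$ polyhedral pieces, and (2) a wedgelet summary with at most $B$ leaves that competes with the best such summary. In both cases the squared error is at most $1+\varepsilon$ times the optimum, plus $2^{-cL}$ for any chosen constant $c$. The guarantees hold with high probability for each fixed stream. No fixed orthonormal transform can represent even five-piece planar arrays concisely. We instead use hash functions that turn the sketching of a polytope into a lattice-point counting problem.

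## 1 Introduction

The attributes of a monitored stream are seldom independent. The byte count of a network flow is roughly proportional to its packet count, and the end time of a transaction follows its start time. The joint distribution of such attributes has ridges and edges whose slopes are unknown when monitoring begins. Haar wavelets and conventional histograms describe these features by staircases of boxes. A single diagonal edge in an $N\times N$ array takes $\Omega(N)$ boxes, although two triangles describe it exactly.

Approximation theory has long had better summaries for such data. They include piecewise polynomials on adaptive triangulations, Donoho's wedgelets [12], and the platelets of Willett and Nowak [31]. The usual algorithms for constructing them read the whole array, which is impossible when each attribute has 32 bits.

Cormode and Garofalakis [9] argue that a streaming summary must be cheap in three respects at once: space, update time and query time. Their Group-Count Sketch (GCS) makes all three polylogarithmic in $N$ for Haar wavelets. We ask whether the same is possible when the geometry of the summary is itself chosen to fit the data.

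**Contributions.** We answer yes for polyhedral pieces under squared error. Dimension, polynomial degree and the number of inequalities per piece are fixed throughout. Our synopsis, the *Stripe-Count Sketch* (SCS), uses space linear in the budget $B$ up to polylogarithmic factors. Its update time is polylogarithmic in all parameters, and its query time is polynomial in $B$, $1/\varepsilon$ and $\log(NM)$. It supports three kinds of query. Each achieves $1+\varepsilon$ times the optimal error, plus an inverse-polynomial additive term.

1. **Arbitrary polyhedral partitions (Theorem 4).** The benchmark is the best piecewise polynomial on any partition into $B$ polyhedral cells. Cells may be arbitrarily thin, and the partition need not be hierarchical. The output has $O(B\log(B/\varepsilon))$ pieces, which may overlap and are ordered by priority. This number does not depend on $N$.
2. **Wedgelets and platelets (Theorem 5).** Here the output has the same form and the same budget as the benchmark. All edge orientations are allowed.
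3. **Bases chosen after the stream (Theorem 6).** We recover a near-best $B$-term expansion in any suitably presented piecewise-polynomial orthogonal basis in which each point meets at most $t$ basis vectors. Only $t$ is needed in advance, and the space grows by a factor $t$.

To our knowledge, the first two are the first turnstile algorithms for summaries with arbitrarily oriented pieces whose time costs are polylogarithmic in $N$. The results are theoretical: the exponent of the query time depends on the fixed constants and is large.

## 2 Preliminaries

### 2.1 Stream Processing Model

Let $\Omega=\{0,\dots,N-1\}^d$ with $N=2^n\ge2$. The stream defines an integer array $a$ on $\Omega$. Each update adds a positive or negative integer to one entry, and $|a(x)|\le M$ at all times. The stream does not depend on the algorithm's random choices.

The budget is $B\le N^d$, the accuracy is $\varepsilon\in(0,1/2]$, and $L=\lceil\log_2(NMB/\varepsilon)\rceil$. A word holds $O(L)$ bits. The dimension $d$ and the parameters $q,s$ below are constants. *Polynomial* means polynomial in $B$, $L$ and $1/\varepsilon$.

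*With high probability* (w.h.p.) means with failure probability at most $2^{-cL}$, for any desired constant $c$. We may therefore take union bounds over $2^{O(L)}$ events. We write $\|z\|_P^2=\sum_{x\in P}z(x)^2$ and $\|z\|=\|z\|_\Omega$.

### 2.2 Cells and Lattice-Point Counting

A *halfspace* is a set $\{x\in\Omega:\ell(x)\ge0\}$, where $\ell$ is a real affine function, possibly constant. Since $\Omega$ is finite, the complement of a halfspace is a halfspace. A *$k$-cell* is an intersection of at most $k$ halfspaces. The grid points of a simplex of any dimension, closed or relatively open, form a $2d$-cell.

Halfspaces cut a nonempty set $X\subseteq\Omega$ in $O(|X|^{d+1})$ ways. Representatives with $O(L)$-bit integer coefficients can be listed in time polynomial in $|X|$ and $L$. To see this, require $\ell\ge0$ on one part and $\ell\le-1$ on the other, restrict the coefficients to an orthant, and take a vertex of the resulting polyhedron. In particular, there are $2^{O(L)}$ distinct $k$-cells for constant $k$.

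A list of $K$ halfspaces divides $\Omega$ into $O(K^d)$ nonempty *regions*, within which membership in each halfspace is constant. A function on $\Omega$ is *explicit* if it is given by a list of rational halfspaces and a rational polynomial of bounded degree for each region. A *stripe* is a set
$$\{x\in\Omega:\ (\alpha\cdot x+\beta)\bmod 2^\omega\in I\},$$
where $\alpha,\beta$ are integral and $I\subseteq[0,2^\omega)$ is an interval of integers.

**Theorem 1 (Barvinok [3]).** *In fixed dimension, the integer points of a rational polytope given by inequalities can be counted in time polynomial in the input length.*

**Lemma 1.** *The sum of an explicit function over an intersection of $O(1)$ stripes can be computed exactly, in time polynomial in the input length.*

*Proof.* It suffices to treat one region and one monomial $x_{i_1}\cdots x_{i_e}$. The monomial counts the integer tuples with $1\le z_j\le x_{i_j}$. A point lies in a stripe exactly when some integer $o$ satisfies $\alpha\cdot x+\beta-2^\omega o\in I$, and this $o$ is unique. The sum is thus the number of integer points of a polytope in $d+O(1)$ dimensions. ∎

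Counting also lets us list the regions, by adding one halfspace at a time and discarding empty sets. Hence sums and inner products of explicit functions are computable in time polynomial in their total size. By bisecting the coordinate ranges, we can also sample a point with probability proportional to a nonnegative explicit function.

We use the following form of the $\varepsilon$-net theorem.

**Theorem 2 ([18, 5]).** *Consider a set system of constant VC-dimension, a distribution on its ground set, and $\alpha,\beta\in(0,1/2]$. With probability at least $1-\beta$, a sample of $O(\alpha^{-1}\log\frac1{\alpha\beta})$ independent elements meets every set of measure at least $\alpha$.*

### 2.3 Stream Sketches

All our hash functions come from Dietzfelbinger's family [11]. To hash to $b$ bits, put $\omega=n+b$, draw $\alpha_1,\dots,\alpha_d,\beta$ uniformly modulo $2^\omega$, and take the top $b$ bits of $(\alpha\cdot x+\beta)\bmod2^\omega$. The values are uniform and pairwise independent. The preimage of each value is a stripe.

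The next lemma is Count-Sketch [7] with bit tests [10]. We include it to record the shape of the counters.

**Lemma 2.** *For $m\le2^{O(L)}$ a power of two, there is a linear sketch with $O(mL^2)$ counters and $O(L^2)$ update time with the following property. From the sketch of a fixed vector $z$ one computes, with $\mathrm{poly}(m,L)$ operations, an $O(mL)$-sparse vector $\hat z$ such that w.h.p.*
$$\|\hat z-z\|_\infty\le2\sqrt{20dn/m}\,\|z\|.$$
*Each counter is a difference of two sums of $z$, each over an intersection of three stripes.*

*Proof.* Use $O(L)$ independent rows. A row hashes points to $m$ buckets and, independently, to signs $\sigma(x)$. It has one counter for each bucket, each of the $dn$ bit positions, and each bit value. The counter sums $\sigma(x)z(x)$ over the points of the bucket having that bit value. Fixing a bit of a coordinate is a stripe condition.

Fix $x$ and put $\nu=\sqrt{20dn/m}\,\|z\|$. The contribution of the other points to a counter in the bucket of $x$ has second moment at most $\|z\|^2/m$. With probability at least $9/10$, all $2dn$ such contributions are at most $\nu$ in magnitude. Call such a row good for $x$. A good row estimates $z(x)$ within $\nu$. If $|z(x)|>2\nu$, the counter of larger magnitude in each pair also reveals the corresponding bit of $x$.

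Read one candidate point from every bucket, and estimate each candidate by the median over the rows. Set all other entries to zero. W.h.p., for every $x\in\Omega$ most rows are good, which gives the bound. ∎

## 3 Problem Formulation and Overview of Approach

For $P\subseteq\Omega$, define
$$\operatorname{err}(P)=\min_{\deg f\le q}\|a-f\|_P^2 .$$
This quantity is monotone under inclusion. Our main benchmark, $\mathrm{OPT}_{\rm cell}$, is the minimum of $\sum_i\operatorname{err}(P_i)$ over all partitions of $\Omega$ into at most $B$ $s$-cells.

A *layered summary* is a list of pairs $(P_i,f_i)$ whose cells cover $\Omega$ and whose polynomials have degree at most $q$. Its value at $x$ is $f_i(x)$ for the first $i$ with $x\in P_i$. Thaper et al. [29] use such priority lists with boxes and constants.

A *wedgelet summary* partitions $\Omega$ into dyadic cubes, called leaves. It cuts each leaf by one halfspace and places a polynomial of degree at most $q$ on each side. In the plane, $q=0$ gives wedgelets and $q=1$ gives platelets. Let $\mathrm{OPT}_{\rm wedge}$ be the least squared error attainable with at most $B$ leaves.

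**Earlier solutions.** Gilbert et al. [15] sketch the data and test all wavelets at query time. The GCS [9] sketches the wavelet coefficients instead and searches over groups of them. Later heavy-hitter algorithms [24] improve this kind of search. Polylogarithmic time is known for histograms in one dimension [14] and for axis-parallel histograms in two [26]. The multi-dimensional methods of [29, 20, 22] are also axis-parallel, and take time at least linear in the domain size. Agarwal and Suri [1] fit oblique triangles with a logarithmic loss in their number, for an explicitly listed set of planar samples under maximum error.

Changing the transform does not extend the approach of [9] to our problem.

**Proposition 1.** *Let $d=2$. For every orthonormal basis there is a nonzero array, constant on each of five 4-cells partitioning $\Omega$, that needs $\Omega(\sqrt N)$ coefficients to capture half its energy.*

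*Proof.* Assume $N$ is large, and let $l=\lfloor c_0\sqrt N\rfloor$ for a small constant $c_0$. Consider the segments $\{x+iv:0\le i<l\}$ with $x\in[0,N/2)^2$ and $v$ a primitive vector in $[1,N/(2l)]^2$. There are $\Omega(N^2/l^2)$ directions. For each we can greedily select $\Omega(N^2/l)$ disjoint segments. This gives $\Omega(N^4/l^3)$ segments, any two sharing at most one point.

The Gram matrix of any $K$ of their normalized indicators has norm at most $1+K/l$. Hence a unit vector has squared inner product at least $2/l$ with at most $l$ of them. The basis accounts in this way for at most $N^2l$ segments, which is not all of them when $c_0$ is small. For a remaining segment, every coefficient holds less than a $2/l$ fraction of the energy. The five cells are this segment, the two rays extending it, and the two open sides of its line. ∎

Our solution has three parts.

**Subtracting polytopes from a sketch.** Every SCS counter is a signed sum over intersections of stripes. By Lemma 1, we can subtract a tentative summary $g$ from the sketch without enumerating grid points. Linear hashing has been used for range-efficient algorithms on intervals [27], boxes [30] and polygons [17]. The closest work is that of Bhore et al. [4], who combine it with integer programming to estimate the volume of a dynamic union of convex bodies. Those works estimate aggregates or draw samples for shapes given in the input. Here the shapes must be discovered.

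**Pricing every cell.** The GCS estimates energies for a partition fixed in advance. The SCS estimates the fitting error of every cell, with an error governed by the residual $a-g$. Repeatedly improving $g$, in the spirit of [14], makes this error proportional to the optimum.

**Searching without enumeration.** There are $N^{\Theta(1)}$ cells, and we can examine only a few. For general partitions we solve a covering linear program whose rows and columns both come from small samples. For wedgelets we show that a small sample determines a near-best cut.

## 4 The SCS Synopsis and Algorithms

### 4.1 The SCS Synopsis

The synopsis has parameters $\eta,\delta\in(0,1)$ with $1/(\eta\delta)\le2^{O(L)}$. It follows the subsampling scheme of Indyk and Woodruff [21]; see also precision sampling [2].

A *basic copy* has levels $j=0,\dots,J$, where $J=\lceil dn/2\rceil$. Level $j$ has its own $2j$-bit hash function, and $S_j$ is the preimage of zero. Thus $S_0=\Omega$, and $S_j$ is a pairwise independent sample of rate $4^{-j}$. The level stores the sketch of Lemma 2 for $a\mathbf 1_{S_j}$, with $m=\Theta(L^3/(\eta\delta)^2)$. An SCS consists of $O(L)$ independent basic copies. Its operations are as follows.

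**UPDATE$(x,v)$.** In each copy, pass the update to every level with $x\in S_j$.

**SUBTRACT$(g,\rho)$.** The inputs are an explicit function $g$ and a positive rational $\rho\ge\|r\|$, where $r=a-g$. Compute the counters of $g$ by Lemma 1, using four stripes for each sum. Subtract them from a working copy of the synopsis. Decode level $j$ to obtain an estimate $\hat r_j$ of $r\mathbf 1_{S_j}$. Let $Z$ be the union of the supports of these estimates over all levels and copies.

**ESTIMATE.** Put $\kappa=1/1200$, $\tau=\kappa\delta\rho/\lceil\sqrt J\rceil$, $\tau_j=2^{-j}\tau$ for $j\ge0$, and $\tau_{-1}=\infty$. Slice a real number $z$ and its square into bands:
$$u_j(z)=\operatorname{sgn}(z)\big(\min(|z|,\tau_{j-1})-\min(|z|,\tau_j)\big),\qquad v_j(z)=\min(z^2,\tau_{j-1}^2)-\min(z^2,\tau_j^2).$$
For a function $\psi$ and a set $P$, a basic copy computes
$$I=\sum_j4^j\sum_{x\in S_j}u_j(\hat r_j(x))\,\psi(x),\qquad G=\sum_j4^j\sum_{x\in S_j\cap P}v_j(\hat r_j(x)).$$
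Return their medians over the copies, denoted $\mathrm{IP}(\psi)$ and $\mathrm{EN}(P)$.

These estimators inspect only points of $Z$. They return zero when $Z$ misses $\operatorname{supp}\psi$ or $P$, respectively.

**Theorem 3.** *An SCS has $O(L^7/(\eta\delta)^2)$ counters and $O(L^4)$ update time. SUBTRACT takes time polynomial in the number of counters and the sizes of $g$ and $\rho$. If $g,\rho,\psi,P$ are fixed independently of the hash functions, then w.h.p.*
$$|\mathrm{IP}(\psi)-\langle r,\psi\rangle|\le\big(\eta\|r\|_{\operatorname{supp}\psi}+\delta\rho\big)\|\psi\|,\tag{1}$$
$$\big|\mathrm{EN}(P)-\|r\|_P^2\big|\le\eta\|r\|_P^2+\delta\rho\|r\|_P+\delta^2\rho^2.\tag{2}$$

*Proof.* The costs follow from Lemmas 1 and 2. For accuracy, consider one basic copy. Let $I^\circ,G^\circ$ be its estimators with $r$ in place of each $\hat r_j$.

*Bias.* The bands telescope. Thus $\sum_ju_j(z)$ is within $\tau_J$ of $z$, and $\sum_jv_j(z)$ is within $\tau_J^2$ of $z^2$. Since $4^J\ge|\Omega|$,
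$$|\mathbb E I^\circ-\langle r,\psi\rangle|\le\tau\|\psi\|,\qquad\big|\mathbb E G^\circ-\|r\|_P^2\big|\le\tau^2 .$$

*Variance.* Level 0 contributes a constant. For $j\ge1$ we have $|u_j|\le\tau_j$ and $0\le v_j\le3\tau_j^2$. Independence between levels and pairwise independence within a level give
$$\operatorname{Var}I^\circ\le J\tau^2\|\psi\|^2,\qquad\operatorname{Var}G^\circ\le\sum_{j\ge1}4^j\cdot3\tau_j^2\sum_{x\in P}v_j(r(x))\le3\tau^2\|r\|_P^2 .$$

*Decoding error.* With probability at least $0.99$, we have $\sum_j4^j\|r\|_{S_j}^2\le100(J+1)\rho^2$. Put $\lambda=\kappa\eta$. By Lemma 2 and the choice of $m$, with overall probability at least $0.98$,
$$|\hat r_j(x)-r(x)|\le\lambda\tau_j\quad\text{for all }j\text{ and all }x\in S_j .$$
Assume this holds. If $|r(x)|<\tau_j/2$, both bands of level $j$ vanish at $r(x)$ and at $\hat r_j(x)$. Otherwise, replacing $r(x)$ by $\hat r_j(x)$ changes $u_j$ by at most $\lambda\tau_j$. It changes $v_j$ by at most $|\hat r_j(x)^2-r(x)^2|\le3\lambda\tau_j|r(x)|$. Therefore
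$$|I-I^\circ|\le\lambda\sum_j4^j\tau_j\sum_{x\in S_j:\ \tau_j\le2|r(x)|}|\psi(x)|.$$
The thresholds that are at most $2|r(x)|$ sum to at most $4|r(x)|$. So the unconditional expectation of the right side is at most
$$4\lambda\sum_x|r(x)\psi(x)|\le4\lambda\|r\|_{\operatorname{supp}\psi}\|\psi\|.$$
In the same way, $|G-G^\circ|$ is bounded by a variable of expectation at most $12\lambda\|r\|_P^2$.

Apply Chebyshev's inequality at ten standard deviations and Markov's inequality at one hundred times the mean. By the choice of $\kappa$, a basic copy satisfies each of (1) and (2) with probability at least $0.96$. A Chernoff bound for the medians completes the proof. ∎

The subtraction procedure also handles stream updates that add an integer polynomial of bounded degree to a whole cell. Such an update, if described by $O(L)$ bits, costs $L^{O(1)}$ time per counter.

### 4.2 Fitting a Polynomial to an Arbitrary Cell

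From now on, $\gamma=\Theta(\varepsilon)$ is a rational at most $1/8$, and
$$\eta=c_1\gamma,\qquad\delta=c_1\gamma/\lceil\sqrt B\rceil,$$
where $c_1\le1/9$ is a sufficiently small constant. The function $g$ will have polynomial size, and $\rho$ will be a positive $O(L)$-bit rational. Both will be independent of the SCS in use.

**Lemma 3.** *Fix a constant $k$. After SUBTRACT$(g,\rho)$, the following holds w.h.p. for all $k$-cells $P$ simultaneously. In polynomial time we can compute a polynomial $f_P$ of degree at most $q$ and a number $U(P)$, both with $O(L)$ bits, such that*
$$\|a-f_P\|_P^2\le U(P)\le(1+\gamma)\operatorname{err}(P)+\gamma\big(\|r\|_P^2+\rho^2/B\big).\tag{3}$$
*Moreover, if $P\cap Z=\emptyset$, then $\|r\|_P^2\le\gamma\rho^2/B$.*

*Proof.* The empty cell is trivial. Otherwise, let $V$ be the space of functions $f\mathbf 1_P$ with $\deg f\le q$. Apply Gram–Schmidt to the monomials in a fixed order, dropping dependent ones. This gives an orthogonal basis $\phi_1,\dots,\phi_D$ of $V$, with $D=O(1)$. Write $g\mathbf 1_P=g_\parallel+g_\perp$ with $g_\parallel\in V$ and $g_\perp\perp V$.

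Lemma 1 makes these computations exact. The resulting vectors depend only on $g$ and the set $P$. By a union bound over all cells, we may assume (1) for every $\phi_i$ and $g_\perp$, and (2) for every $P$.

Let $R=\|r\|_P^2$, and define
$$p=\sum_i\frac{\langle r,\phi_i\rangle}{\|\phi_i\|^2}\phi_i,\qquad\tilde p=\sum_i\frac{\mathrm{IP}(\phi_i)}{\|\phi_i\|^2}\phi_i,\qquad f=g_\parallel+\tilde p .$$
The projection of $a\mathbf 1_P$ onto $V$ is $g_\parallel+p$. Hence
$$\operatorname{err}(P)=R-\|p\|^2+2\langle r,g_\perp\rangle+\|g_\perp\|^2,\qquad\|a-f\|_P^2=\operatorname{err}(P)+\|\tilde p-p\|^2 .$$
Estimate $\operatorname{err}(P)$ by $\tilde e=\mathrm{EN}(P)-\|\tilde p\|^2+2\,\mathrm{IP}(g_\perp)+\|g_\perp\|^2$.

Put $T=\operatorname{err}(P)+R+\rho^2/B$. Then $\eta\sqrt R+\delta\rho\le2c_1\gamma\sqrt T$, so (1) gives $\|\tilde p-p\|\le2c_1\gamma\sqrt{DT}$. Also $\|p\|\le\sqrt T$ and $\|g_\perp\|\le\sqrt{\operatorname{err}(P)}+\sqrt R\le2\sqrt T$. It follows that each of
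$$|\mathrm{EN}(P)-R|,\qquad|\tilde e-\operatorname{err}(P)|,\qquad\|\tilde p-p\|^2$$
is $O(c_1\gamma T)$. Choose $c_1$ so that each is at most $\gamma T/16$. Set
$$U=\tilde e+\tfrac\gamma2\big(\tilde e+\mathrm{EN}(P)+\rho^2/B\big).$$
The parenthesis lies within $T/8$ of $T$, so $\frac38\gamma T\le U-\operatorname{err}(P)\le\frac58\gamma T$. Thus $f$ and $U$ satisfy both inequalities of (3), with slack at least $\gamma T/4\ge2^{-O(L)}$.

The polynomial $f$ uses only monomials that are independent on $P$. Their Gram matrix is an invertible integer matrix of constant size with entries at most $2^{O(L)}$, and $\|f\|_P\le2^{O(L)}$. So the coefficients of $f$ have magnitude at most $2^{O(L)}$. Rounding them and $U$ to a sufficiently fine grid of spacing $2^{-O(L)}$ preserves (3).

Finally, if $P\cap Z=\emptyset$, then $\mathrm{EN}(P)=0$. Inequality (2) gives $R/2\le\delta\rho\sqrt R+\delta^2\rho^2$. Hence $R\le9\delta^2\rho^2\le\gamma\rho^2/B$. ∎

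### 4.3 From Residual Error to Optimal Error

Fix a benchmark $\mathrm{OPT}\le\|a\|^2$ and a class of explicit summaries. The class must contain zero, and the sizes of its members must be bounded by a fixed polynomial.

An *improvement step* receives a member $g$ of the class, a bound $\rho\ge\|a-g\|$, and an SCS independent of both. In polynomial time it returns a list of members of the class. W.h.p., some $h^*$ in the list must satisfy
$$\|a-h^*\|^2\le(1+O(\gamma))\,\mathrm{OPT}+O(\gamma)\rho^2.\tag{4}$$

**Lemma 4.** *Suppose an improvement step exists, and fix a constant $c$. Using $O(L)$ independent SCSs, one can find in polynomial time a member $g$ of the class such that w.h.p. $\|a-g\|^2\le(1+\varepsilon)\mathrm{OPT}+2^{-cL}$.*

*Proof.* Begin with $g=0$ and $\rho=MN^d$. Each round uses two fresh SCSs. Run the step on the first. On the second, call SUBTRACT$(g,\rho)$ and estimate the error $e(h)=\|a-h\|^2$ of each candidate by
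$$\tilde e(h)=\mathrm{EN}(\Omega)-2\,\mathrm{IP}(h-g)+\|h-g\|^2 .$$
The candidates are independent of the second SCS, and $\|h-g\|\le\rho+\sqrt{e(h)}$. By Theorem 3, w.h.p. every candidate satisfies
$$|\tilde e(h)-e(h)|\le3c_1\gamma\rho^2+4c_1\gamma\rho\big(\rho+\sqrt{e(h)}\big)\le\gamma\big(e(h)+\rho^2\big).$$

Choose $h$ minimizing $\tilde e$, and put $e^+=(\tilde e(h)+\gamma\rho^2)/(1-\gamma)$. Then
$$e(h)\le e^+\le\frac{(1+\gamma)e(h^*)+2\gamma\rho^2}{1-\gamma}.$$
Fix a power of two $\zeta=2^{-O(L)}$ with $2\zeta^2/\gamma\le2^{-cL}/4$. Let $\rho'$ be the least positive multiple of $\zeta$ whose square is at least $e^+$. Then $\rho'\ge\|a-h\|$ and $\rho'^2\le(1+\gamma)e^++2\zeta^2/\gamma$. Taking $\gamma$ to be a small constant times $\varepsilon$, we obtain from (4)
$$\rho'^2\le(1+\varepsilon/4)\,\mathrm{OPT}+(\varepsilon/4)\rho^2+2^{-cL}/4 .$$
Continue with $(h,\rho')$. The bound always has $O(L)$ bits. After $O(L)$ rounds its square is at most $(1+\varepsilon)\mathrm{OPT}+2^{-cL}$. ∎

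Together these SCSs have $O(BL^8/\varepsilon^4)$ counters and $O(L^5)$ update time. All of them are maintained in the same pass. It remains to supply the improvement steps.

## 5 Using SCSs for Approximate Geometric Summaries

### 5.1 Arbitrary Polyhedral Partitions

Put $k=s(d+1)$ and assume the event of Lemma 3. Let $P_1,\dots,P_B$ be an optimal partition, padded with empty cells if necessary. The upper bound in (3) is monotone in $P$. So any $k$-cells $P_i'\subseteq P_i$ satisfy
$$\sum_iU(P_i')\le W:=(1+\gamma)\,\mathrm{OPT}_{\rm cell}+2\gamma\rho^2.\tag{5}$$
Shrinking a piece is therefore safe, whereas enlarging it by one point can be very costly. We generate candidates that lie inside the unknown pieces.

**Candidates from a sample.** Let $X\subseteq\Omega$. Consider the following linear equations in the $d+1$ coefficients of an affine function $\ell$: the equations $\ell(x)=0$ for $x\in X$, and the equations setting one coefficient to zero. A halfspace is *canonical* if it is defined by a nonzero $\ell$ satisfying $d$ linearly independent equations of this kind. Let $\mathcal C(X)$ consist of the intersections of at most $k$ canonical halfspaces. Its members have $O(L)$-bit descriptions and can be listed in time polynomial in $|X|$ and $L$.

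**Lemma 5.** *For every $s$-cell $P$ there is $P'\in\mathcal C(X)$ with $P\cap X\subseteq P'\subseteq P$.*

*Proof.* Take one defining halfspace $H=\{\ell\ge0\}$, and a closed orthant containing the coefficient vector of $\ell$. The affine functions in this orthant that are nonnegative on $X\cap H$ form a pointed polyhedral cone. By Carathéodory's theorem, $\ell$ is a nonnegative combination of at most $d+1$ extreme rays of the cone. Each ray defines a canonical halfspace containing $X\cap H$, and the intersection of these halfspaces lies in $H$. Repeat for each defining halfspace of $P$. ∎

**Covering the whole grid.** The shrunken pieces leave gaps, and we must cover every point. We first do so fractionally. For nonnegative weights $y_P$ on cells, write $y(x)=\sum_{P\ni x}y_P$. The next proof combines iterative reweighting [8, 6] with the sparsification argument used for voting margins [28].

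**Lemma 6.** *In polynomial time we can find nonnegative weights on polynomially many $k$-cells such that w.h.p.*
$$y(x)\ge1\ \text{ for all }x\in\Omega,\qquad\sum_Py_P\le2B,\qquad\sum_Py_PU(P)\le\frac W{1-4\gamma}.$$

*Proof.* Give every point mass 1, and perform $A=\lceil dn/\gamma\rceil$ rounds. In each round, draw a sample $X$ of $O(BL^2/\gamma^3)$ independent points in proportion to mass. Solve the following linear program over $\mathcal C(X)$:
$$\text{minimize }\sum_Py_PU(P)\quad\text{subject to}\quad y\ge0,\quad\sum_Py_P\le B,\quad y(x)\ge1\ \ (x\in X).$$
By Lemma 5 and (5), it is feasible and has value at most $W$. Call $x\in\Omega$ *deficient* if the solution has $y(x)<1-\gamma$. Double the mass of all deficient points.

Mass is constant on each region defined by the canonical halfspaces seen so far. It is thus an explicit function of polynomial size, and each round takes polynomial time.

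We claim that w.h.p. the deficient points hold at most a $\gamma$ fraction of the mass. Let $K=O(BL/\gamma^2)$, with a sufficiently large constant. To each $K$-tuple of $k$-cells associate the set of points lying in fewer than $(1-\gamma/2)K/B$ of its members. This defines a family $\mathcal D$ of $2^{O(KL)}$ sets, independent of $X$. By a union bound, w.h.p. $X$ meets every member of $\mathcal D$ holding more than a $\gamma$ fraction of the mass.

Now fix any feasible $y$. Draw $K$ cells independently, taking $P$ with probability $y_P/B$ and the empty cell with the remaining probability. The number containing $x$ is binomial with mean $Ky(x)/B$. Suppose $y(x)\ge1$ or $y(x)<1-\gamma$. The probability that the count falls on the wrong side of the threshold is then $\exp(-\Omega(\gamma^2K/B))<N^{-d}$. So some member of $\mathcal D$ contains every deficient point and no point with $y(x)\ge1$. That member misses $X$, which proves the claim.

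The final total mass is at most $N^d(1+\gamma)^A\le2^{3\gamma A}$. Hence no point is deficient in more than $3\gamma A$ rounds. The average of the $A$ solutions gives every point coverage at least $(1-3\gamma)(1-\gamma)\ge1-4\gamma$. Divide this average by $1-4\gamma\ge1/2$. ∎

We round the weights by an $\varepsilon$-net, as in [13]. Each point is assigned to the first sampled cell containing it, as in the rounding of [23]. With this assignment, the logarithmic loss affects only the number of pieces.

**Theorem 4.** *Fix $d,q,s,c$. There is a linear sketch with $O(BL^8/\varepsilon^4)$ counters, $O(L^5)$ update time and $\mathrm{poly}(B,L,1/\varepsilon)$ query time with the following guarantee. W.h.p. it returns a layered summary $g$ with $O(B\log(B/\varepsilon))$ layers, each on an $s(d+1)$-cell, such that*
$$\|a-g\|^2\le(1+\varepsilon)\,\mathrm{OPT}_{\rm cell}+2^{-cL}.$$

*Proof.* We give an improvement step. Take $y$ from Lemma 6, and put $Y=\sum_Py_P\le2B$. Draw $O(B\log(B/\gamma))$ cells independently with probabilities $y_P/Y$. List the pairs $(P,f_P)$ in the order drawn.

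Consider the set system on cells whose sets are $\{P:x\in P\}$, for $x\in\Omega$. Any $K$ cells produce $O((kK)^d)$ membership patterns, so this system has constant VC-dimension. Each of its sets has measure at least $1/(2B)$. By Theorem 2, the list covers $\Omega$ with probability at least $1-\gamma/4$.

For $x\in P$, the probability that $P$ is the first listed cell containing $x$ is at most $y_P/y(x)\le y_P$. The expected squared error over the covered points is therefore at most
$$\sum_x\sum_{P\ni x}y_P\,(a(x)-f_P(x))^2\le\sum_Py_PU(P)\le\frac W{1-4\gamma}.$$
By Markov's inequality, this error is at most $(1+\gamma)W/(1-4\gamma)$ with probability at least $\gamma/2$. So with probability at least $\gamma/4$, the list both covers $\Omega$ and satisfies (4).

Generate $O(L/\gamma)$ independent lists and discard those that fail to cover $\Omega$, which can be tested region by region. W.h.p. a list satisfying (4) remains. Each layer has $O(L)$ bits, so the candidates are explicit functions of a fixed polynomial size. Lemma 4 completes the proof. ∎

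Theorem 4 also competes with *sums* of overlapping pieces, at a higher price. A sum of $K$ polynomials of degree at most $q$, each supported on a simplex, is a polynomial on every face of an arrangement of $O(K)$ hyperplanes. Within the bounding cube of $\Omega$, this arrangement can be triangulated into $O(K^d)$ relatively open simplices. It therefore suffices to take $B=O(K^d)$ and $s=2d$.

### 5.2 Hierarchical Search for Wedgelets

For wedgelets we avoid any increase in the budget. This requires a single near-best cut of a cube. Matching the best cut on a uniform sample is not enough, since a few misplaced points can dominate the error. We sample instead from blocks of the kind Hayes and Larman [19] used to count vertices of integer hulls.

**Lemma 7.** *Let $\Delta$ be a cell given by $O(1)$ integer inequalities with $O(L)$ bits. In $L^{O(1)}$ time it can be partitioned into $L^{O(1)}$ cells, called blocks, with the following property. For every block $C$, halfspace $H$, polynomial $\phi$ of degree at most $q$, and point $x\in C\cap H$,*
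$$\phi(x)^2\le\frac{c_q}{|C|}\,\|\phi\|_{\Delta\cap H}^2,\qquad\text{where } c_q=2(q+1)4^{q+1}.$$

*Proof.* Write $\Delta$ as the set of integer solutions of inequalities $\ell_e\ge0$, including those that define $\Omega$. Put $\theta=1+1/(q+1)$. Two points share a block if, for each $e$, their values of $\ell_e$ are both zero or lie in the same interval $[\theta^j,\theta^{j+1})$. There are $O(L)$ possibilities for each $e$.

If $x,y\in C$, then $|\ell_e(y)-\ell_e(x)|\le\ell_e(x)/(q+1)$. Hence $x+i(y-x)\in\Delta$ for all integers $|i|\le q+1$.

Fix $x\in C\cap H$. For each $y\in C$, choose a sign $\sigma_y$ such that the affine function defining $H$ does not decrease in direction $\sigma_y(y-x)$. The points $x+i\sigma_y(y-x)$, for $1\le i\le q+1$, then lie in $\Delta\cap H$. Finite differences of order $q+1$ annihilate $\phi$, so
$$\phi(x)=\sum_{i=1}^{q+1}(-1)^{i+1}\binom{q+1}i\,\phi\big(x+i\sigma_y(y-x)\big).$$
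By Cauchy–Schwarz, $\phi(x)^2\le4^{q+1}\sum_i\phi(x+i\sigma_y(y-x))^2$. Sum this over $y\in C$. For each of the $2(q+1)$ choices of $i$ and sign, the map from $y$ to the evaluation point is injective. The bound follows. ∎

Now let $g$ be a wedgelet summary with at most $B$ leaves and $O(L)$-bit coefficients. Assume the event of Lemma 3 with $k=2d+2$. For a dyadic cube $Q$, define
$$w(Q)=\min_H\big(\operatorname{err}(Q\cap H)+\operatorname{err}(Q\setminus H)\big).$$

**Lemma 8.** *In polynomial time we can find a halfspace $H$ with $O(L)$-bit coefficients for which $V(Q):=U(Q\cap H)+U(Q\setminus H)$ satisfies, w.h.p.,*
$$V(Q)\le w(Q)+10\gamma\big(w(Q)+\|r\|_Q^2+\rho^2/B\big).\tag{6}$$

*Proof.* Divide $Q$ into at most $2B$ cells $\Delta$ on each of which $g$ is one polynomial. By Lemma 7, divide each of these into at most $b=L^{O(1)}$ blocks. Put $\alpha=\gamma/(c_qb)$. Let $X$ consist of $Z\cap Q$ and $O(L/\alpha)$ uniform samples from each nonempty block. By a union bound, w.h.p. every 2-cell missing $X$ contains at most an $\alpha$ fraction of each block.

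List one halfspace for each way of cutting $X$, and return the one minimizing $U(Q\cap H)+U(Q\setminus H)$. It suffices to show that some listed halfspace meets the bound.

Let $H^*$ attain $w(Q)$, and let $f$ be a best polynomial on $Q\cap H^*$. Let $H$ be a listed halfspace agreeing with $H^*$ on $X$. The 2-cell $F=H\setminus H^*$ misses $X$. Lemma 7, applied to $g-f$ on $\Delta$, gives
$$\|g-f\|_{\Delta\cap F}^2\le\sum_C\frac{c_q\,|C\cap F|}{|C|}\,\|g-f\|_{\Delta\cap H}^2\le\gamma\|g-f\|_{\Delta\cap H}^2 .$$
Sum over $\Delta$, use $H\subseteq F\cup H^*$, and rearrange:
$$\|g-f\|_{Q\cap F}^2\le2\gamma\|g-f\|_{Q\cap H^*}^2\le4\gamma\big(\operatorname{err}(Q\cap H^*)+\|r\|_{Q\cap H^*}^2\big).$$
The cell $Q\cap F$ misses $Z$, so $\|r\|_{Q\cap F}^2\le\gamma\rho^2/B$ by Lemma 3. Using $f$ on $Q\cap H$ now gives
$$\begin{aligned}\operatorname{err}(Q\cap H)&\le\operatorname{err}(Q\cap H^*)+2\|g-f\|_{Q\cap F}^2+2\|r\|_{Q\cap F}^2\\&\le(1+8\gamma)\operatorname{err}(Q\cap H^*)+8\gamma\|r\|_{Q\cap H^*}^2+2\gamma\rho^2/B .\end{aligned}$$
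The same argument applies to the complements of $H$ and $H^*$. Add the two bounds and apply (3). Since $\gamma\le1/8$, this yields (6). ∎

The cubes are found by a pruned top-down search, as in [9]. The pruning test uses the error of the best cut in place of the energy of a group.

**Theorem 5.** *Fix $d,q,c$. With the space, update time and query time bounds of Theorem 4, one can compute a wedgelet summary $g$ with at most $B$ leaves such that w.h.p.*
$$\|a-g\|^2\le(1+\varepsilon)\,\mathrm{OPT}_{\rm wedge}+2^{-cL}.$$

*Proof.* We again give an improvement step. The current summary is feasible, so $\mathrm{OPT}_{\rm wedge}\le\rho^2$. Start at $\Omega$ and compute $V(Q)$ for each cube visited. Expand $Q$ into its $2^d$ children if it has more than one point and $V(Q)>20\gamma\rho^2/B$.

Fix an optimal summary and consider the cubes of one side length. At most $B$ of them strictly contain an optimal leaf. Each of the others lies inside an optimal leaf. Restricting the optimal summary to them shows that their values $w(Q)$ sum to at most $\rho^2$. Their residual energies also sum to at most $\rho^2$. By (6), an expanded cube has
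$$(1+10\gamma)w(Q)+10\gamma\|r\|_Q^2>10\gamma\rho^2/B .$$
Thus $O(B/\gamma)$ cubes of each side length are expanded, and $O(BL/\gamma)$ cubes are visited in all.

Dynamic programming over the visited tree, with the number of leaves as the state, finds a partition into at most $B$ visited cubes minimizing $\sum V(Q)$. Output it with the cuts of Lemma 8 and the polynomials of Lemma 3. By (3), its error is at most $\sum V(Q)$.

To bound this sum, replace each unvisited optimal leaf by its smallest visited ancestor, which was not expanded. The result is a partition into at most $B$ visited cubes. By (6), the optimal leaves that remain contribute at most $(1+10\gamma)\mathrm{OPT}_{\rm wedge}+20\gamma\rho^2$. The replacements contribute at most $20\gamma\rho^2$. This proves (4), and Lemma 4 applies. ∎

### 5.3 Choosing the Basis at Query Time

Call an orthogonal basis of $\mathbb R^\Omega$ *$t$-local* if it meets three conditions:

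- Its members are explicit functions of degree at most $q$ and size $L^{O(1)}$.
- Each point lies in the support of at most $t$ members.
- The members whose support contains a given point can be listed in $\mathrm{poly}(t,L)$ time.

The standard Haar basis is $(n+1)^d$-local. In the plane, so is its image under any shear $(x_1,x_2)\mapsto(x_1,(x_2+\lfloor\mu x_1\rfloor)\bmod N)$ with an $O(L)$-bit slope $|\mu|\le1$.

Gilbert et al. [16] asked whether sublinear-time decoding is possible when the basis is unknown at measurement time. The following gives a positive answer for local bases, in the model where the guarantee holds for each fixed signal and basis.

**Theorem 6.** *Fix $d,q,c$, and let $t\le N^d$. There is a linear sketch with $O(tBL^8/\varepsilon^4)$ counters and $O(L^5)$ update time with the following guarantee. Let a $t$-local basis be supplied at query time, independently of the hash functions, and let $\mathrm{OPT}$ be the least squared error of a $B$-term expansion in it. In $\mathrm{poly}(t,B,L,1/\varepsilon)$ time the sketch returns an expansion with at most $B$ terms whose squared error is w.h.p. at most $(1+\varepsilon)\mathrm{OPT}+2^{-cL}$.*

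*Proof.* Reduce $\eta$ to $c_1\gamma/\lceil\sqrt t\rceil$. Lemma 4 remains valid, with running times now also polynomial in $t$. We normalize the basis for the analysis. The algorithm can compare squared coefficients and so stay in rational arithmetic.

Let the current $g$ have at most $B$ terms, so that $\mathrm{OPT}\le\rho^2$. Put $z_\psi=\langle a,\psi\rangle$ and $\tilde z_\psi=\langle g,\psi\rangle+\mathrm{IP}(\psi)$. The estimate is zero unless $\psi$ occurs in $g$ or its support meets $Z$. All nonzero estimates can therefore be listed in polynomial time.

W.h.p. (1) holds for all $N^d$ basis vectors. Locality gives $\sum_\psi\|r\|_{\operatorname{supp}\psi}^2\le t\rho^2$. So every set $S$ of at most $B$ basis vectors satisfies
$$\|\tilde z-z\|_S^2\le2\eta^2t\rho^2+2B\delta^2\rho^2\le\gamma^2\rho^2 .$$

Let $S$ and $S^*$ index the $B$ largest magnitudes in $\tilde z$ and $z$, respectively, and put $h=\sum_{\psi\in S}\tilde z_\psi\psi$. Since $\|\tilde z\|_{S^*\setminus S}\le\|\tilde z\|_{S\setminus S^*}$, we have $\|z\|_{S^*\setminus S}\le\|z\|_{S\setminus S^*}+2\gamma\rho$. Also $\|z\|_{S\setminus S^*}\le\sqrt{\mathrm{OPT}}\le\rho$. Therefore
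$$\|a-h\|^2=\mathrm{OPT}+\|z\|_{S^*\setminus S}^2-\|z\|_{S\setminus S^*}^2+\|\tilde z-z\|_S^2\le\mathrm{OPT}+9\gamma\rho^2 .$$
Round the coefficients to $L^{O(1)}$ bits, moving $h$ by at most $\gamma\rho$. This adds $O(\gamma)\rho^2$ to the error. Thus (4) holds, and Lemma 4 applies. ∎

## 6 Conclusions

In fixed dimension and under squared error, small space, fast updates and fast queries can be achieved together for summaries with arbitrarily oriented flat boundaries. One synopsis serves general polyhedral partitions, wedgelets and local bases.

Three limitations remain. First, Theorem 4 outputs overlapping layers and exceeds the budget by a logarithmic factor. Second, the query times are far from linear in $B$, and we have not implemented the algorithms. Third, curved boundaries need a different method. Deciding whether $\alpha x^2+\beta y=\nu$ has a solution in natural numbers is NP-complete [25], so Lemma 1 cannot extend to regions bounded by parabolas unless P = NP.
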